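# Does alternating minimization in the Chebyshev norm recover a low-rank matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares reproduces a matrix of rank $r$ in one iteration from almost every initial point. We ask whether alternating minimization in the Chebyshev norm also reproduces such a matrix, at least in the limit. For $r=1$ it generically does. We show that for every $r\ge2$ the answer is negative. On matrices associated with symmetric polytopes, and on their neighborhoods, the method conserves a Brouwer degree. Consequently, with probability close to one, a randomly started run never does noticeably better than the zero matrix. For initial points near the solution the answer depends on the rank. In rank two the method converges geometrically to a generic matrix. In every rank $r\ge6$ there is an open set of matrices for which stable $2$-way alternances trap it arbitrarily close to the solution.

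## 1. Introduction

Low-rank approximation in the Chebyshev norm $\|X\|_C=\max_{i,j}|x_{ij}|$ is used when every entry of a matrix has to be accurate. For $A\in\mathbb R^{m\times n}$ the problem is
$$\|A-UV^T\|_C\to\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}}.\tag{1}$$
The *alternating minimization method* [2] solves (1) exactly for $U$ and for $V$ in turn. Morozov, Zheltkov and Osinsky [1] accelerate the method, run it from random initial points with good results, and show that its limit points possess a *$2$-way alternance of rank $r$*.

The theory in [1] assumes $\operatorname{rank}A>r$. This paper starts from the excluded case. **If $\operatorname{rank}A=r$, does the method find $A$?** Such a matrix is easy to factor by other means, but any bound on the error of the method in terms of the optimal error requires a positive answer.

In the Frobenius norm the answer is immediate. The first step is linear in the rows of $A$, so it almost surely finds the column space, and the second step gives $A$. The best uniform approximation is not linear, but it is homogeneous, and this settles rank one. If $A=bc^T$ and $c$ has a single entry of largest modulus, the first step returns a non-zero multiple of $b$ [4, Theorem 3.1], and the second step again gives $A$.

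For higher ranks we prove the following.

1. For every $r\ge2$ and $\tau>0$ there is an open set of matrices, containing a matrix of rank $r$ and norm $1$, on which a run from a Gaussian initial point keeps its error above $1-\tau$ with probability at least $1-\tau$ (Theorem 6). The obstruction is topological, and it also creates non-global local minima of (1).
2. For $r=2$ and a generic matrix, the method converges geometrically from every sufficiently good initial point. Under small perturbations of the matrix its limit error is at most a constant times the perturbation (Theorem 9).
3. For every $r\ge6$ this local property fails on an open set of matrices of rank $r$ (Theorem 12).

We do not decide the local question for $r=3,4,5$.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 introduces the conserved degree, and Section 5 applies it to random initial points. Section 6 treats initial points near the solution, and Section 7 concludes. A technical construction is placed in the Appendix.

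## 2. Related work

The rank-one method and the $2$-way alternance go back to Daugavet [3]. Morozov, Smirnov and Zamarashkin [4] show that in rank one the limit error depends only on the signs of the initial vector. They also show that the sign attached to an entry that is maximal in both its row and its column never changes. This is the closest earlier result, and our degree plays the role of these signs in higher rank.

Gillis and Shitov [5] prove that (1) is NP-hard for $r=1$. They also observe numerically that a coordinate descent method often stalls on rounded matrices of rank $r>1$. We know of no earlier theorem on recovery by the method of [1, 2] for $r\ge2$. In the Frobenius norm, low-rank approximation has no non-global local minima [6].

Near an exact solution the method linearizes to a generalization of the Diliberto–Straus algorithm [7]. Dyn [8] and von Golitschek and Cheney [9] showed that this generalization can miss the best approximation from a sum of two tensor-product subspaces. Section 6 needs a more restrictive kind of failure, in which the function to be approximated *belongs to that sum*. We show that this kind of failure cannot occur in rank two and does occur from rank six on.

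Winding numbers are a familiar obstruction to synchronization on a ring [10]. The calculation of their distribution in Section 5.2 is the one used in that setting, see [11]. We also borrow the maximal-volume principle [12], the nearest-point construction of Dudley [13] and Bronshtein and Ivanov [14], and the Littlewood–Offord inequality of Erdős [15].

## 3. Preliminaries

Rows of matrices carry superscripts and are treated as column vectors. The symbol $C_r$ denotes constants depending only on $r$. A matrix with $r$ columns is *Chebyshev* if all its $r\times r$ submatrices are non-singular.

Given $V^{(0)}$, a *row step* chooses every row $u^i$ of $U^{(t)}$ to minimize $\|a^i-V^{(t-1)}u\|_\infty$. A *column step* then computes $V^{(t)}$ from $U^{(t)}$ in the same way. We write
$$X_{2t-1}=U^{(t)}(V^{(t-1)})^T,\qquad X_{2t}=U^{(t)}(V^{(t)})^T,\qquad \varepsilon_k=\|A-X_k\|_C .$$
The errors $\varepsilon_k$ do not increase. As in [1], the method is *correct* if all factors are Chebyshev, in which case all minimizers are unique. Otherwise we allow any choice of minimizers and call the resulting sequence a *run*.

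We use the equioscillation theorem of [1] in the following equivalent form.

**Theorem 1** ([1]). *Let $V$ be Chebyshev and $g=a-Vu\ne0$. Then $u$ minimizes $\|a-Vu\|_\infty$ if and only if there are $r+1$ indices $j$ with $|g_j|=\|g\|_\infty$ such that the convex hull of the vectors $\operatorname{sign}(g_j)v^j$ contains $0$ in its interior.*

For Chebyshev $U$ and $V$, a *$2$-way alternance of rank $r$* is a non-empty set of entries of $A-UV^T$ of maximal modulus with the following property. Each of its entries belongs to such an $(r+1)$-tuple in its row, and to one in its column, and both tuples lie in the set.

Let $S$ be the boundary of a convex body in $\mathbb R^r$ with $0$ in its interior. A continuous map $f:S\to\mathbb R^r\setminus\{0\}$ has a Brouwer degree $\deg f$, which is invariant under homotopies that avoid $0$. A map into a proper subspace has degree $0$. By Borsuk's theorem, an odd map on a symmetric $S$ has odd degree. If $f$ is affine on the simplices $F$ of a triangulation, then for almost every $e\in\mathbb R^r$
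$$\deg f=\sum_{F:\ e\in\operatorname{cone}f(F)}\pm1,\tag{2}$$
where the sign records whether $f$ preserves the orientation of $F$.

## 4. A conserved degree

Let $r\ge2$ and let $P=-P$ be an $r$-dimensional simplicial polytope in $\mathbb R^r$. Denote its vertices by $\pm p_1,\dots,\pm p_n$ and its facets by $\pm F_1,\dots,\pm F_m$, where $F_i=\{x\in P:b_i^Tx=1\}$. The norm with unit ball $P$ is $\|x\|_P=\max_i|b_i^Tx|$. We study the matrix
$$A_P=\big[\,b_i^Tp_j\,\big]\in\mathbb R^{m\times n}.$$
It has rank $r$ and norm $1$. Row $i$ has exactly $r$ entries of modulus $1$, corresponding to the vertices of $F_i$.

For $V\in\mathbb R^{n\times r}$ let $f_V:\partial P\to\mathbb R^r$ be affine on every facet, with $f_V(\pm p_j)=\pm v^j$. If $f_V$ does not vanish, we put $\deg V=\deg f_V$, which is an odd integer. This is the case for every Chebyshev $V$, since no facet contains two opposite vertices.

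Let $\widehat P\subset\mathbb R^{2r}$ be the convex hull of the points $\pm(p_j,v^j)$. It contains the graph of $f_V$. By convexity,
$$|b_i^Tx-(u^i)^Tv|\le\|A_P-UV^T\|_C\qquad\text{for all }(x,v)\in\widehat P\text{ and all }i.\tag{3}$$

### 4.1. Conservation

**Lemma 2.** *(i) If $\|A_P-UV^T\|_C<1$, then $\deg V$ is defined. If also $\|A_P-U\tilde V^T\|_C<1$, then $\deg\tilde V=\deg V$.*

*(ii) Let $V^{(0)}$ be Chebyshev. Then $\gamma=1-\min_U\|A_P-U(V^{(0)})^T\|_C$ is positive. If $\|A-A_P\|_C<\gamma/2$, then every run for $A$ satisfies $\deg V^{(t)}=\deg V^{(0)}$ for all $t$.*

*Proof.* (i) By (3), the functions $(u^i)^Tf_V$ and $(u^i)^Tf_{\tilde V}$ are positive on $F_i$. Hence the linear homotopy between $f_V$ and $f_{\tilde V}$ avoids $0$.

(ii) Fix $i$. The values of $f_{V^{(0)}}$ at the $r$ vertices of $F_i$ are linearly independent, so some vector $u$ has inner product $1$ with all of them. The remaining entries of row $i$ have modulus less than $1$. A small positive multiple of $u$ therefore gives a row error below $1$, and so $\gamma>0$.

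For a run for $A$ we obtain
$$\|A_P-X_k\|_C\le\varepsilon_1+\|A-A_P\|_C\le1-\gamma+2\|A-A_P\|_C<1 .$$
It remains to apply (i) to $X_{2t-1}$ and $X_{2t}$, which share the factor $U^{(t)}$. ∎

### 4.2. The degree bounds the error

**Lemma 3.** *Let $\varepsilon=\|A_P-UV^T\|_C<1$ and $d=|\deg V|$.*

*(i) If $d\ne1$, then $\varepsilon\ge1/r$.*

*(ii) It holds that $d\le C_r(1-\varepsilon)^{-(r-1)/2}$.*

*Proof.* (i) Choose $r$ of the vectors $b_i$ with the largest determinant in modulus. Let them be the rows of $B_0$, and let $U_0$ consist of the corresponding rows of $U$. By Cramer's rule every $b_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence $\|B_0x\|_\infty\ge1/r$ on $\partial P$.

If $\varepsilon<1/r$, then by (3) the linear homotopy from $U_0f_V$ to $x\mapsto B_0x$ avoids $0$. Thus $U_0f_V$ has degree $\pm1$. It follows that $U_0$ is non-singular and $d=1$.

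(ii) A linear change of coordinates alters neither $A_P$ nor $d$. By John's theorem we may assume that $P$ lies between the Euclidean balls of radii $1$ and $\sqrt r$. Let $S$ be the boundary of the cube $[-\sqrt r-1,\sqrt r+1]^r$, and let $\Pi:S\to\partial P$ be the Euclidean nearest-point map.

For $y\in S$ put $x=\Pi(y)$ and $\nu=y-x$. Then
$$\nu^Tx=\max_{x'\in P}\nu^Tx'\ge|\nu|\ge1 .$$
In particular $y^T\Pi(y)>0$, so $\Pi$ has degree $1$.

Put $\delta=1-\varepsilon$ and triangulate $S$ by $N\le C_r\delta^{-(r-1)/2}$ simplices of diameter at most $\sqrt\delta$. Let $(\tilde\Pi,\tilde f)$ be the piecewise affine interpolant of $(\Pi,f_V\circ\Pi)$. Both pairs take values in $\widehat P$.

Let $y_k$ be a vertex of a simplex containing $y$, and define $x_k$ and $\nu_k$ for it as above. Since $\nu_k^T(x-x_k)\le0$,
$$\nu^T(x-x_k)\le(\nu-\nu_k)^T(x-x_k)\le\tfrac14|y-y_k|^2\le\delta/4 .$$
Every point $x'$ between $\Pi(y)$ and $\tilde\Pi(y)$ therefore satisfies $\nu^Tx'\ge(1-\delta/4)\,\nu^Tx$, whence $\|x'\|_P>\varepsilon$.

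By (3), $\widehat P$ contains no point $(x',0)$ with $\|x'\|_P>\varepsilon$. So the linear homotopy from $f_V\circ\Pi$ to $\tilde f$ avoids $0$. Formula (2) now gives $d=|\deg\tilde f|\le N$. ∎

The obstruction belongs to problem (1) itself, and not only to the method.

**Corollary 4.** *Let $V$ be Chebyshev and $d=|\deg V|>1$. On the matrices of rank at most $r$, the function $\|A_P-X\|_C$ has a local minimizer $\hat U\hat V^T$ with $|\deg\hat V|=d$ and value in $[1/r,1)$.*

*Proof.* Let $X=UW^T$ have error less than $1$. Then $\deg W$ is odd, so $W$ has rank $r$. This holds for every factorization with $r$ columns, so $X$ has rank exactly $r$. The number $d(X)=|\deg W|$ is thus independent of the factorization, and it is locally constant.

By Lemma 2(ii) some $X$ with $d(X)=d$ has error $\varepsilon<1$. The matrices with $d(X)=d$ and error at most $\varepsilon$ form a compact set. A minimizer on this set is a local minimizer, and Lemma 3(i) bounds its value. ∎

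## 5. Random initial points

In this section $V^{(0)}$ has independent standard Gaussian entries. Let $\lambda$ be the largest length of an edge of $P$ in the norm $\|\cdot\|_P$.

### 5.1. Arbitrary rank

We first show that the degree of a random matrix is spread out.

**Lemma 5.** *For every integer $k$ we have $\mathbb P(\deg V^{(0)}=k)\le C_r\lambda^{(r-1)/2}$.*

*Proof.* We may assume $\lambda<1/2$. Choose a maximal set $K$ of vertices such that the points $\pm p$, $p\in K$, are at mutual distances greater than $2\lambda$. The balls of radius $4\lambda$ around these points cover $P\setminus(1-\lambda)P$. Comparing volumes gives $2|K|(4\lambda)^r\ge\lambda$, that is, $|K|\ge\lambda^{-(r-1)}/C_r$.

Call the union of the facets containing a vertex its star. The stars of the points $\pm p$, $p\in K$, are pairwise disjoint. Hence the vertices of the star of $p$ correspond to distinct rows of $V^{(0)}$, and different $p\in K$ use disjoint sets of rows.

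Write $f=f_{V^{(0)}}$. Let $Z_p$ be the change of $\deg f$ when the value at the single vertex $p$ is negated and the map is again extended affinely. By (2), $Z_p$ depends only on the values on the star of $p$, so the $Z_p$ are independent. The operation $f\mapsto-f(-\,\cdot\,)$ preserves degrees, so negating the value at $-p$ causes the same change. Thus negating the corresponding row of $V^{(0)}$ changes the degree by $2Z_p$. By (2) these changes add up over $p\in K$.

We claim that $\mathbb P(Z_p\ne0)\ge2^{-(r-1)}$. Condition on the rows up to sign, so that their signs are independent and uniform. In (2), every facet contributes $\pm1$ for exactly one choice of signs at its $r$ vertices, and $0$ otherwise. The contribution of the star of $p$ is therefore a multilinear polynomial of degree $r$ in the signs. For a fixed facet $F\ni p$, the product of the signs at its vertices has coefficient $\pm2^{-r}$. Whatever the signs outside $F$ are, the polynomial depends on the sign at $p$ for at least one choice of the other $r-1$ signs in $F$. This proves the claim.

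Now condition on everything except the signs $s_p$ of the rows indexed by $K$. The degree equals a constant plus $\sum_p s_pc_p$, where $|c_p|=|Z_p|$. Let $N$ be the number of non-zero $Z_p$. By the inequality of Erdős [15], each value has conditional probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Since $N$ dominates a binomial variable with parameters $|K|$ and $2^{-(r-1)}$,
$$\mathbb E(N+1)^{-1/2}\le\big(\mathbb E(N+1)^{-1}\big)^{1/2}\le\big(2^{r-1}/|K|\big)^{1/2}.\qquad∎$$

We can now state the main result.

**Theorem 6.** *Let $r\ge2$ and $0<\tau<1$. There is $\eta>0$, depending on $P$ and $\tau$, such that the following holds for every $A$ with $\|A-A_P\|_C\le\eta$. With probability at least*
$$1-C_r(\lambda/\tau)^{(r-1)/2},$$
*every run for $A$ from $V^{(0)}$ satisfies $\varepsilon_k>1-\tau$ for all $k$.*

*Proof.* The number $\gamma$ from Lemma 2(ii) is almost surely positive. Choose $\eta\le\tau/2$ so that $\mathbb P(\gamma\le2\eta)\le\lambda^{(r-1)/2}$. Outside this event the degree is conserved.

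If some $\varepsilon_k\le1-\tau$, then $\|A_P-X_k\|_C\le1-\tau/2$. Lemma 3(ii) gives $|\deg V^{(0)}|\le C_r\tau^{-(r-1)/2}$. We sum the bound of Lemma 5 over these values of the degree. ∎

If $P$ is the convex hull of a generic, evenly spread, symmetric set of $2n$ points on the sphere, then $\lambda\le C_rn^{-1/(r-1)}$. The exceptional probability is then at most $C_rn^{-1/2}\tau^{-(r-1)/2}$.

The theorem covers a neighborhood of $A_P$ among the matrices of rank $r$. It also covers matrices of higher rank, whose optimal error is positive but at most $\eta$.

### 5.2. The regular polygon

For the regular $2n$-gon we obtain the $n\times n$ matrix of rank two with entries
$$a_{ij}=\frac{\cos\big(\pi(i-j+\frac12)/n\big)}{\cos(\pi/2n)}.\tag{4}$$

**Theorem 7.** *For the matrix (4) and $d=|\deg V^{(0)}|$, every run satisfies*
$$\varepsilon_k\ge\cos\Big(\frac\pi{2d}+\frac\pi n\Big)\quad\text{for all }k.$$
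*Moreover, $\mathbb P(d=1)\sim\sqrt{24/(\pi n)}$ as $n\to\infty$.*

*Proof.* Let $l$ be the least odd integer with $l\ge n/d$. Suppose that $X_k=UV^T$ has error less than $\cos(l\pi/2n)$. By (3), $(u^i)^Tf_V$ is positive on the arc of $l$ edges centered at $F_i$. So $f_V$ turns by less than $\pi$ along any arc of at most $l$ edges. Half of the boundary splits into at most $d$ such arcs, whence $|\deg V|<d$. This contradicts Lemma 2. Since $l<n/d+2$, the bound follows.

Let $\vartheta_j\in(-\pi,\pi)$ be the angle from row $j$ to row $j+1$ of $V^{(0)}$. The angles $\vartheta_1,\dots,\vartheta_{n-1}$ are independent and uniform, and $\pi\deg V^{(0)}$ is the odd multiple of $\pi$ nearest to their sum. Thus, almost surely, $d=1$ exactly when the sum lies in $(-2\pi,2\pi)$. The sum has variance $(n-1)\pi^2/3$, and the local central limit theorem gives the claim. ∎

For $n=2048$, a size used in the experiments of [1], the asymptotic formula gives about $6\%$. Every initial point with $d\ne1$ keeps the error above $0.86$ forever, although the optimal error is $0$.

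Every odd $d<n$ is attained, by a small perturbation of $v^j=(\cos(\pi dj/n),\sin(\pi dj/n))$. By Corollary 4, problem (1) for the matrix (4) has at least $\lfloor n/2\rfloor-1$ non-global local minimizers.

## 6. Initial points near the solution

By Lemma 3(i) the degree is no obstacle once the error is small. We now ask whether a good initial point is enough.

### 6.1. Rank two

Let $X=UV^T$ have Chebyshev factors with two columns, and let $G=A-X$. A *row triple* is a vector $\beta\in\mathbb R^n$ with three non-zero components such that $\|\beta\|_1=1$ and $V^T\beta=0$. The moduli of these components are its *weights*. A *column triple* $\alpha\in\mathbb R^m$ is defined in the same way by $U^T\alpha=0$. The following lemma is the usual exchange step.

**Lemma 8.** *Let $X$ result from a row step and let $g_{ij}\ne0$. There is a row triple $\beta$ with $\beta_j\ne0$ such that $\operatorname{sign}\beta_l=\operatorname{sign}g_{il}$ and $|g_{il}|\ge|g_{ij}|$ on its support. The analogous statement holds after a column step.*

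*Proof.* Take the three indices given by Theorem 1 for row $i$. If $j$ is among them, we are done. Otherwise $-\operatorname{sign}(g_{ij})v^j$ lies in the cone spanned by two of the three signed vectors. Both coefficients are positive because $V$ is Chebyshev. This relation gives $\beta$. ∎

**Theorem 9.** *Let $L\in\mathbb R^{m\times n}$, $m,n\ge3$, have rank $2$ and no vanishing $2\times2$ minor. There are $\rho,C>0$, $q\in(0,1)$ and $K\in\mathbb N$ with the following property. If $\|A-L\|_C\le\rho$ and $\varepsilon_1\le\rho$, then the rank-$2$ method for $A$ is correct, and*
$$\varepsilon_{k+K}\le\max\big(q\varepsilon_k,\ C\|A-L\|_C\big)\quad\text{for all }k\ge1 .$$
*In particular, for $A=L$ the iterates converge to $A$ geometrically.*

The idea is to follow an almost extremal entry backwards in time. At each step a certain weight must decrease by a fixed amount, which cannot continue for long.

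*Proof.* All iterates are within $2\rho$ of $L$. For small $\rho$ their $2\times2$ minors are bounded away from zero. So the factors are Chebyshev, and all weights of all triples are at least some $w>0$ that depends only on $L$.

Let $\alpha$ and $\beta$ be a column triple and a row triple of an iterate $X$. Since $\alpha^TX=0$, $X\beta=0$ and $L=LL^+L$, where $L^+$ is the pseudoinverse,
$$\alpha^TG\beta=\alpha^T(A-L)\beta+\alpha^T(L-X)L^+(L-X)\beta .$$
Choose $C$ large and $\rho$ small. Then, whenever $\|G\|_C\le\varepsilon\le\rho$ and $C\|A-L\|_C\le\varepsilon$,
$$|\alpha^TG\beta|\le w^2\varepsilon/4.\tag{5}$$

Fix an integer $K>2/w^2$ and put $q=1-w^{K+2}/4$. Suppose that the assertion fails for some $k$, and put $\varepsilon=\varepsilon_k$. Then $\varepsilon>C\|A-L\|_C$ and $\varepsilon_{k+K}>q\varepsilon$. For $k\le l\le k+K$ write
$$G_l=A-X_l,\qquad \eta_l=w^{l-k+2}/4 .$$

For $l=k+K,\dots,k$ we construct a position $e_l$ at which $G_l$ has modulus at least $(1-\eta_l)\varepsilon$. Lemma 8, applied to step $l$, then gives a triple through $e_l$. We denote its weight at $e_l$ by $w_l$. To begin, let $e_{k+K}$ be the position of a maximal entry of $G_{k+K}$.

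Let $l>k$, and suppose by symmetry that step $l$ is a row step. Let its triple $\beta$ lie in row $i$. Let $e_{l-1}=(i,j)$ be the position of larger weight among the two positions of $\beta$ other than $e_l$. Then $|\beta_j|\ge(1-w_l)/2$.

Step $l$ does not change $V$, so $\beta$ is also a row triple of $X_{l-1}$, and
$$\beta^Tg^i_{l-1}=\beta^Tg^i_l\ge(1-\eta_l)\varepsilon .$$
All entries of $G_{l-1}$ have modulus at most $\varepsilon$, and all weights are at least $w$. Hence the three entries of $g^i_{l-1}$ on the support of $\beta$ have the signs of $\beta$ and modulus at least $(1-\eta_l/w)\varepsilon=(1-\eta_{l-1})\varepsilon$. In particular, $e_{l-1}$ has the required property. Let $\alpha$ be its column triple, so that $|\alpha_i|=w_{l-1}$.

Consider the nine terms of $\alpha^TG_{l-1}\beta$. The five terms in row $i$ or column $j$ have a common sign. The other four have total weight $T=(1-|\alpha_i|)(1-|\beta_j|)$. Therefore
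$$|\alpha^TG_{l-1}\beta|\ge(1-T)(1-\eta_{l-1})\varepsilon-T\varepsilon\ge(1-2T-w^2/4)\,\varepsilon .$$
Together with (5) this gives
$$1-w^2/2\le2T\le(1-w_{l-1})(1+w_l)\le1+w_l-w_{l-1}-w^2 .$$
Thus $w_{l-1}\le w_l-w^2/2$. After $K$ steps we obtain $w_k<0$, a contradiction. ∎

The matrix (4) with $n\ge3$ satisfies the hypothesis of Theorem 9. So it is recovered from all nearby initial points, while for large $n$ it is missed from most random ones.

### 6.2. Higher ranks

Theorem 9 rests on the fact that a triple has few weights. In higher rank the linearized problem has non-trivial fixed points.

**Lemma 10.** *For every $r\ge6$ there are $V_0,Y\in\mathbb R^{2r\times r}$ such that $H=YV_0^T+V_0Y^T$ has the following properties.*

*(i) $\|H\|_C=1$, and the set $\mathcal E=\{(i,j):|h_{ij}|=1\}$ has exactly $r+1$ elements in every row and every column. It is connected as a bipartite graph.*

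*(ii) For every $i$, the convex hull of the vectors $h_{ij}v_0^j$, $(i,j)\in\mathcal E$, contains $0$ in its interior.*

The proof is given in the Appendix. Since $H$ is symmetric, (ii) also holds for the columns. We next show that this configuration is stable.

**Lemma 11.** *There are $\eta\in(0,1/3)$ and $c>0$ with the following property. Let $U$ and $V$ be within $\eta$ of $V_0$, let $0<\varepsilon\le1$, and let*
$$\|A-UV^T-\varepsilon H\|_C\le\eta\varepsilon .$$
*Then the run for $A$ from $V^{(0)}=V$ is unique, and its factors stay within $c\varepsilon$ of $(U,V)$ and converge. The limit residual is extremal exactly on $\mathcal E$ and has the signs of $H$ there. Its norm and all errors $\varepsilon_k$ lie in $[(1-\eta)\varepsilon,(1+\eta)\varepsilon]$.*

*Proof.* Fix a neighborhood of $V_0$ in which the simplices in Lemma 10(ii) contain $0$ with barycentric coordinates at least $w>0$. For the current residual $G$ put $y_{ij}=h_{ij}g_{ij}$ on $\mathcal E$, and let $\operatorname{osc}y=\max y-\min y$. Initially $|y_{ij}-\varepsilon|\le\eta\varepsilon$.

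Consider the following auxiliary row step. Let $\mu_i$ be the mean of the $r+1$ values $y_{ij}$ in row $i$, weighted by the barycentric coordinates. Add to $u^i$ the solution $\xi$ of
$$h_{ij}(v^j)^T\xi=y_{ij}-\mu_i,\qquad(i,j)\in\mathcal E .$$
The system is uniquely solvable, because its right-hand side is orthogonal to the only linear dependence among its rows. Moreover $|\xi|\le c_1\operatorname{osc}y$. The step replaces every $y_{ij}$ by $\mu_i$. Define auxiliary column steps in the same way, and alternate the two kinds.

While the factors stay in the fixed neighborhood, every step averages the values $y_{ij}$ with weights at least $w$. The values thus remain in their initial interval. Since $\mathcal E$ is connected, there is $K$ such that after any $K$ consecutive steps every value depends on every earlier value with weight at least $w^K$. Hence $\operatorname{osc}y$ contracts by the factor $1-w^K$ every $K$ steps.

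The total displacement of the factors is therefore at most $c_2\eta\varepsilon$. The constants $c_1,c_2$ do not depend on $\eta$ or $\varepsilon$. For small $\eta$, induction shows that the factors never leave the neighborhood, and that all entries outside $\mathcal E$ stay below $(1-2\eta)\varepsilon$ in modulus.

After an auxiliary row step, row $i$ is thus extremal exactly on $\mathcal E$. Any further change of $u^i$ increases some $y_{ij}$, because $0$ is interior to the simplex. So the auxiliary step is the unique true row step, and the same holds for columns. The assertions follow. ∎

**Theorem 12.** *Let $r\ge6$. The manifold of $2r\times2r$ matrices of rank $r$ contains a non-empty open set of matrices $A$ with the following property. For every $\delta>0$ there is a non-empty open set of initial points for which $0<\varepsilon_1<\delta$, the method is correct, and*
$$\lim_{k\to\infty}\varepsilon_k\ge\varepsilon_1/2 .$$
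*The factors converge to a pair that possesses a $2$-way alternance of rank $r$ and is not a local minimizer of (1).*

*Proof.* Let $A=\hat U\hat V^T$, where $\hat U$ and $\hat V$ are Chebyshev and close to $V_0$. These products form an open subset of the manifold. Put
$$U=\hat U-\varepsilon Y,\qquad V=\hat V-\varepsilon Y+\varepsilon Z .$$
Then
$$A-UV^T=\varepsilon\big(Y\hat V^T+\hat UY^T-\hat UZ^T\big)+O(\varepsilon^2).$$
Lemma 11 applies for all $Z$ in a small ball and all small $\varepsilon>0$. The factors stay within $O(\varepsilon)$ of $(\hat U,\hat V)$, so they and their limit $(U_*,V_*)$ are Chebyshev. The set $\mathcal E$ is a $2$-way alternance of the limit, and $\lim\varepsilon_k/\varepsilon_1\ge(1-\eta)/(1+\eta)\ge1/2$.

Finally, let $G_*$ be the limit residual, whose norm is at least $2\varepsilon/3$. Along the segment from $(U_*,V_*)$ to $(\hat U,\hat V)$, with parameter $s$, the residual equals
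$$(1-s)G_*+s(1-s)(\hat U-U_*)(\hat V-V_*)^T .$$
The last product of matrices is $O(\varepsilon^2)$. For small $\varepsilon$ the error is thus less than $\|G_*\|_C$ for all $s\in(0,1]$. ∎

## 7. Conclusion

Alternating minimization in the Chebyshev norm does not recover low-rank matrices in general. In every rank $r\ge2$ a conserved degree can keep it near the error of the zero matrix for most random initial points. Its error therefore admits no bound by a multiple of the optimal error.

A sufficiently good initial point removes the difficulty for generic matrices of rank two. It need not do so in ranks $r\ge6$, where the method can stop at $2$-way alternances that are not even locally optimal. Local recovery in ranks $3$, $4$ and $5$ remains open.

## Appendix. Proof of Lemma 10

We work with $r\times r$ circulant matrices, written as polynomials in the cyclic shift $z$. Here $z^r=1$ and $(z^df)(i)=f(i+d)$. The coefficient of $z^d$ in $a$ is $a_d$, with $d$ taken modulo $r$, and $\bar a=a(z^{-1})$ is the transpose. A $2r\times2r$ matrix consists of four blocks indexed by signs $s,t\in\{+,-\}$.

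We split $M=\{2,\dots,r-2\}$ into two symmetric sets $M_+$ and $M_-$, and choose polynomials $a$ and $b$ with positive coefficients on these sets. They depend on a small parameter $x>0$.

| | $M_+$ | $M_-$ | $a$ | $b$ |
|---|---|---|---|---|
| $r\ge7$ | $\{\pm2\}$ | $\{3,\dots,r-3\}$ | $x^3(z^2+z^{-2})$ | $9x^3z^{-3}+x^5\sum_{d=3}^{r-4}z^d$ |
| $r=6$ | $\{3\}$ | $\{\pm2\}$ | $x^3z^3$ | $x^3(9z^2+z^{-2}/36)$ |

Put $\sigma_d=\pm1$ for $d\in M_\pm$, and $c=a+b$. Let $a_*$ and $b_*$ be the limits of $a/x^3$ and $b/x^3$ as $x\to0$.

**Step 1. A matrix of rank $r$ with prescribed signs.** Define $\Lambda$ by
$$\begin{aligned}\Lambda_{++}&=z^{-1}+a+\theta z,&\Lambda_{+-}&=-z^{-1}+b+\theta z,\\ \Lambda_{-+}&=\kappa z^{-1}+b'-\theta'z,&\Lambda_{--}&=-z^{-1}+a'-\theta'z.\end{aligned}$$
Here
$$a'=a+x^6\alpha,\quad b'=b+x^6\beta,\quad\kappa=1+x^6k,\quad\theta=x^6\vartheta,\quad\theta'=x^6\vartheta',$$
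where $\alpha$ is supported on $M_+$ and $\beta$ on $M_-$. Together with the scalars $k,\vartheta,\vartheta'$ there are $r$ real unknowns. After division by $x^6$, the equation $\Lambda_{++}\Lambda_{--}=\Lambda_{+-}\Lambda_{-+}$ reads
$$kz^{-2}+z^{-1}(\alpha+\beta-kb)-(1+\kappa)\vartheta-2\vartheta'+\frac{aa'-bb'}{x^6}+\vartheta z(a'-b')-\vartheta'z(a-b)=0.\tag{6}$$

The coefficient $(aa'-bb')_{-1}$ is divisible by $x^{10}$. Indeed, it vanishes for $r=6$. For $r\ge7$ only products $b_db'_e$ with $3\le d,e\le r-4$ contribute to it. We may therefore divide the coefficient of $z^{-1}$ in (6) by a further factor $x^3$. The resulting system is polynomial in $x$ and the unknowns.

At $x=0$ the system is linear, and the coefficients of $z^0$ and $z^{-1}$ give
$$2\vartheta+2\vartheta'=(a_*^2-b_*^2)_0,\qquad(\vartheta-\vartheta')(a_*-b_*)_{-2}=0 .$$
The number $(a_*^2-b_*^2)_0$ equals $2$ for $r\ge7$ and $1/2$ for $r=6$, and $(a_*-b_*)_{-2}\ne0$ in both cases. Hence $\vartheta=\vartheta'>0$. The coefficients of $z,\dots,z^{r-3}$ determine $\alpha$ and $\beta$, and the coefficient of $z^{r-2}$ determines $k$. So the linear system is non-singular.

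The implicit function theorem gives a smooth solution for small $x$. Since $\Lambda_{++}$ is invertible, $\Lambda$ has rank $r$, and its first block row spans its row space. The sign pattern of $\Lambda_{st}$ is
$$tz^{-1}+sz+\sum_{d\in M:\ \sigma_d=st}z^d.\tag{7}$$
This pattern is a symmetric matrix with $4+(r-3)=r+1$ non-zero entries in every row.

The pattern is also connected. Both rows of index $i$ meet all columns of indices $i\pm1$. Each of them also meets a column of index $i+2$, which in turn meets both rows of index $i+1$.

**Step 2. A vector of $\ker\Lambda$ that vanishes on the support of a row is zero.** By cyclic symmetry let the row have index $0$. Suppose that $f=(f_+,f_-)\in\ker\Lambda$ has norm $1$ and vanishes on its support. The first block row gives
$$f_--f_+=zcf_++O(x^6).$$
For every $d\ne0$, at least one of $f_+(d)$ and $f_-(d)$ vanishes by (7). So both are $O(x^3)$.

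For $d=1$ both vanish, whence
$$0=\sum_ec_ef_+(2+e)+O(x^6)=c_{-2}f_+(0)+O(x^6).$$
Since $c_{-2}$ is a non-zero multiple of $x^3$, we get $f_\pm(0)=O(x^3)$ as well. For small $x$ this contradicts $\|f\|=1$.

The conclusions of Steps 1 and 2 persist if the first block column of $\Lambda$ is multiplied by a positive number $1+y$. Denote the resulting matrix by $\tilde\Lambda$.

**Step 3. The matrix $H$.** Let $\gamma=\bar\gamma$ be a polynomial with $\gamma_{\pm1}=0$. Put
$$H_{st}=H_0+t\big(z^{-1}-\tfrac13\big)+s\big(z-\tfrac13\big)+st\,\gamma,\qquad H_0=\sum_{d\in M}(1-\sigma_d\gamma_d)z^d .$$
The matrix $H$ is symmetric and coincides with (7) on the support of (7). Its other entries are $1-2\sigma_d\gamma_d$ for $d\in M$, and $-(s+t)/3+st\gamma_0$. All of these have modulus less than $1$, provided that $\gamma$ is small and
$$\sigma_d\gamma_d>0\quad\text{for all }d\in M.\tag{8}$$

We choose $\gamma$ and $y$ so that $\tilde\Lambda H\tilde\Lambda^T=0$. With $\ell_+=(1+y)\Lambda_{++}$ and $\ell_-=\Lambda_{+-}$, this is equivalent to $\sum_{s,t}\ell_sH_{st}\bar\ell_t=0$. In terms of $Q=(\ell_++\ell_-)(\ell_+-\ell_-)^{-1}$ the equation becomes
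$$\gamma+Q\big(z^{-1}-\tfrac13\big)+\bar Q\big(z-\tfrac13\big)+Q\bar QH_0=0.\tag{9}$$

The left-hand side is a symmetric polynomial. At $x=0$ we have $Q=y/(2+y)$, so $(\gamma,y)=(0,0)$ is a solution. The derivative there is
$$(\gamma,y)\mapsto\gamma+\tfrac y2\big(z+z^{-1}-\tfrac23\big),$$
which is a bijection onto the symmetric polynomials. Since $a$, $b$ and $\theta$ are $O(x^3)$, the implicit function theorem gives a solution with $\gamma,y=O(x^3)$.

It follows that $Q=(y+zc)/2+O(x^6)$. For $d\in M$, equation (9) then yields
$$2\gamma_d=-c_d-c_{-d}+\tfrac13(c_{d-1}+c_{-d-1})+O(x^6).$$
For $r\ge7$ the leading terms are
$$2\gamma_{\pm2}\sim x^3,\qquad2\gamma_{\pm3}\sim-\tfrac{26}3x^3,\qquad2\gamma_d\sim-\tfrac43x^5\quad(4\le d\le r-4).$$
For $r=6$ they are $2\gamma_3\sim4x^3$ and $2\gamma_{\pm2}\sim-\tfrac{313}{36}x^3$. Thus (8) holds for small $x$.

**Step 4. Completion of the proof.** Fix such an $x$, and let the columns of $V_0$ form a basis of $\ker\tilde\Lambda$. The symmetric form $H$ vanishes on the row space of $\tilde\Lambda$, which is the orthogonal complement of the image of $V_0$. Hence $H=YV_0^T+V_0Y^T$ for some $Y$.

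By Step 3, $\mathcal E$ is the support of (7), which proves (i). By Step 2, the $r+1$ vectors $h_{ij}v_0^j$ in row $i$ span $\mathbb R^r$. They satisfy the relation $\sum_j|\tilde\Lambda_{ij}|\,h_{ij}v_0^j=0$, in which all $r+1$ coefficients are positive. This proves (ii). ∎
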